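# When should competing experts make their predictions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A public Gaussian random walk converges to an outcome that is revealed after $T$ periods. A fixed number of experts each observe a private Gaussian walk, and all the walks are conditionally independent given the outcome. Each expert may make one prediction, paid by the logarithmic market scoring rule. Azar, Ban and Mansour solved the case of one expert whose silence the market ignores, and asked what happens when several experts are strategic. We answer this as $T\to\infty$, for a Bayesian market that learns from silence as well as from predictions.

We prove three results. (1) In every equilibrium, each expert earns his single-expert reward up to an additive $o(1)$, and the ratio of his prediction time to his single-expert time tends to 1 in probability. (2) The times left at the predictions are $T^{A_i}$, with the $A_i$ asymptotically independent and uniform on $[0,1]$, so the order of speaking is asymptotically uniform whatever the experts' qualities. Both results also cover $\epsilon$-equilibria with $\epsilon\to0$, which we show to exist. (3) A market that may depart from Bayes' rule can cut a lone expert's reward from order $\log\log T$ to $\frac12\log\log\log T+O(1)$, and no further.

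## 1 Introduction

Suppose that several analysts cover a company in the months before it reports earnings. A public estimate moves from day to day and ends at the reported figure. Each analyst has a source of his own and may publish one forecast. He is credited for how much it improves on the consensus that he found. Who publishes first, and when?

### 1.1 One Expert

Azar, Ban and Mansour (2016), henceforth ABM, studied a lone expert of quality $q$, meaning that he knows a fraction $q$ of the variance of the market's error. They showed that he should wait until his forecast is unusually far from the market's. Over $T$ periods this earns him about $q\log\log T$, whereas speaking at once earns a constant.

Their market reacts to a prediction but infers nothing from its absence. They conclude by asking when the prediction is likely to come, and what happens when there are several strategic experts.

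### 1.2 The Experts' Dilemma

Two forces appear to work against waiting. The first is competition: a rival who speaks first uses up part of one's advantage. With fixed, conditionally independent signals, traders under the logarithmic rule reveal everything at the first opportunity (Chen et al., 2010).

The second is inference. A market that knows the experts' strategies learns from their silence, so the strategies determine the very quotes against which the experts are scored. One can imagine a self-sustaining pattern in which experts with ordinary signals speak early, silence suggests an extreme signal, the market's belief becomes diffuse, and waiting stops paying. Any statement about all equilibria has to deal with such patterns.

### 1.3 Summary of Results

We fix the number of experts and their qualities, assume Gaussian signals that are conditionally independent given the outcome, and let $T\to\infty$.

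Our main result, Theorem 3.1, is that both forces vanish in the limit. In every equilibrium, each expert earns what he would earn alone against ABM's market, up to $o(1)$. With probability tending to one, he also speaks at essentially the moment that ABM's policy prescribes. We do not assume that strategies are pure, Markov, symmetric or of threshold form.

The theorem also gives the joint law of the prediction times. On a logarithmic scale they are asymptotically independent and uniform, although the experts' disagreements with the market are correlated. In the limit, the best expert is as likely to speak last as first. No fixed number of competitors induces a prediction in the first 99% of the periods, except with vanishing probability.

The theorem covers exact and approximate equilibria. We prove that approximate equilibria exist to every accuracy (Proposition 3.2). We do not prove that an exact one exists.

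Diffuse quotes really would destroy most of the reward. If the market may quote any density, the minimax reward of a lone expert is $\frac12\log\log\log T+O(1)$ (Proposition 4.3). The lower bound in this result starts our main proof. It shows that nobody speaks early for a small reward. Silence is then uninformative about ordinary outcomes, which makes waiting more valuable, which silences experts with larger rewards. We iterate this argument up to the scale of the law of the iterated logarithm.

### 1.4 Related Work

Market scoring rules are due to Hanson (2003). The closest work to ours is ABM, whose signal model and single-expert problem we use. Ban, Azar and Mansour (2017) show that a lone expert who may revise his prediction should speak in every period. Several experts with repeated predictions are considered in *Truthfulness in Repeated Predictions* (2017). Ban (2018) proposes enforcing a single prediction to secure truthfulness, and notes that experts must then choose its timing.

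Chen et al. (2010) and Chen and Waggoner (2016) relate rushing and delay to whether fixed signals are substitutes or complements. Schoenebeck, Yu and Yu (2021) design markets for costly, timely information. Gul and Lundholm (1995), Guttman (2010) and Smirnov and Starkov (2020) study the timing of forecasts under other objectives.

Inference from silence is central to the disclosure literature, from Grossman (1981) and Milgrom (1981) to the dynamic models of Acharya, DeMarzo and Kremer (2011), Gietzmann and Ostaszewski (2016), and Kolb and Zhou (2026). Senders there want a high valuation, while ours want to correct a large error.

Our induction resembles the infection arguments of Rubinstein (1989) and Carlsson and van Damme (1993). Lemma 4.1 is a packing bound in the spirit of Rissanen (1984). The scale in Lemma 7.1 is that of Darling and Erdős (1956), and its limit law parallels those for stopping independent observations (Kennedy and Kertz, 1990).

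### 1.5 Paper Organization

Section 2 gives the model, and Section 3 defines equilibrium and states the main theorem. Section 4 finds what an expert can guarantee against arbitrary quotes. Section 5 bounds what silence reveals. Section 6 contains the main induction, and Section 7 completes the proof. Section 8 discusses the results. Three technical proofs are in the appendices.

## 2 Model

### 2.1 Market and expert signals

Fix $n\ge1$ and qualities $q_1,\dots,q_n\in(0,1)$. Put $q=\max_iq_i$, $\kappa_0=1$ and $\kappa_i=\sqrt{q_i/(1-q_i)}$. Periods $t=T,\dots,1$ count the time left, and $L=\log T$. Positive constants $C,c$ depend only on $n$ and the qualities, and may change from line to line.

Let $B^0,\dots,B^n$ be independent standard Brownian motions. The outcome is $x=-B^0_T$, and source $j$ emits
$$W^j_t=x+B^j_t/\kappa_j .$$
Only integer times are observed. The price $X_t=W^0_t$ is public. It starts at 0, and given its history $x\sim N(X_t,t)$. Expert $i$ privately observes $W^i_t$.

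From the price and his own signal, expert $i$ infers $x\sim N(Y^i_t,(1-q_i)t)$, where $Y^i=(1-q_i)X+q_iW^i$. The walks $Y^i-x$ and $X-Y^i$ are independent, with step variances $1-q_i$ and $q_i$. Each pair $(X,Y^i)$ is therefore ABM's model with quality $q_i$. Define
$$U^i_t=\frac{Y^i_t-X_t}{\sqrt{q_it}},\qquad D(r)=-\tfrac12\big(r+\log(1-r)\big).$$
The $U^i_t$ are standard normal, with correlations $\sqrt{q_iq_j}$.

In ABM, predicting at $t$ is worth $q_i(U^i_t)^2/2+D(q_i)$. Let $\tau_i^*$ be the optimal time in that single-expert problem, and let $\Psi(T)=\mathbb E(U^i_{\tau_i^*})^2$. They prove that $\Psi(T)\sim2\log\log T$.

### 2.2 Predictions and beliefs

In each period the signals arrive, and then the experts who are still silent move in index order. The mover either passes or predicts, by announcing his current signal. Announcements are taken at face value, even when they are unexpected. A *position* $h$ is the public history at a turn. A strategy is a measurable rule giving the probability of predicting from the position and the expert's own signals so far.

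A *schedule* is a vector $\sigma=(s_0,\dots,s_n)$ with $0<s_0<\infty$ and $s_j\in[s_0,\infty]$. It records the current time $s_0$ and the prediction times, with $s_j=\infty$ for a silent expert. If silence were ignored, the public belief would be $N(\mu_\sigma,v_\sigma)$, where
$$\frac1{v_\sigma}=\sum_{j:s_j<\infty}\frac{\kappa_j^2}{s_j},\qquad \mu_\sigma=v_\sigma\sum_{j:s_j<\infty}\frac{\kappa_j^2W^j_{s_j}}{s_j}.$$
Note that $cs_0\le v_\sigma\le s_0$. We write $\sigma'\succeq\sigma$ if $\sigma'$ can follow $\sigma$. This means that $s_0'\le s_0$, finite prediction times are unchanged, and new ones lie in $[s_0',s_0]$.

At a position $h$ we write $t$ for the period, $i$ for the mover, $\sigma_h$ for the schedule, and $\mu=\mu_h$, $v=v_h$ for its mean and variance. When the mover's signal is $w$, put
$$\tilde q=\frac{v}{v+t/\kappa_i^2}\in[c,q_i],\qquad y=\mu+\tilde q(w-\mu),\qquad u=\frac{|w-\mu|}{\sqrt{v+t/\kappa_i^2}}=\frac{|y-\mu|}{\sqrt{\tilde qv}} .$$
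We call $u$ his *discrepancy*.

Now fix a strategy profile. For a silent expert $j$, let $G^j_h(z)$ be the probability that he passes at all his turns before $h$, when his signals are generated from outcome $z$ and the public history is held fixed. Let $G^{-i}_h$ be the product of these functions over silent $j\ne i$. Write $\varphi_{\mu,v}$ for the normal density. By Bayes' rule, the market's belief and the mover's belief are
$$m_h\propto\varphi_{\mu,v}\,G^i_hG^{-i}_h,\qquad p_{h,w}\propto\varphi_{y,(1-\tilde q)v}\,G^{-i}_h. \tag{1}$$

Here we used that a source's latest signal is a sufficient statistic for its earlier ones. For the same reason, $G_h^j$ is the convolution of a $[0,1]$-valued function with $\varphi_{0,t/\kappa_j^2}$. Hence it is either positive everywhere or identically zero, and $p_{h,w}$ is a mixture of normal densities with a common variance of at least $ct$.

A prediction moves the market from $m_h$ to $p_{h,w}$ and pays $\log(p_{h,w}(x)/m_h(x))$. Never predicting pays 0. The rule is proper and the expert has no later stake, so lying cannot help him, and we take announcements to be truthful. The expected reward for predicting is
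$$R(h,w)=D_{KL}(p_{h,w}\,\|\,m_h)\ge0 .$$
Let $V(h,w)$ be the supremum of his expected reward if he passes now and the others follow their strategies.

### 2.3 Preliminaries

Put $M^j_s=B^j_s/s$ and $M^j_\infty=0$. By time inversion, $M^j$ is a Brownian motion in the clock $1/s$. So the increments $M^j_s-M^j_t$, $s\le t$, are independent of the outcome and of everything observed up to period $t$. Also,
$$\mu_\sigma-x=v_\sigma\sum_j\kappa_jM^j_{s_j}. \tag{2}$$

We use the Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1). If $Z$ is an almost surely bounded, separable, centered Gaussian process with variances at most 1, then for $b\ge0$
$$\Pr\big[\sup|Z|>\mathbb E\sup|Z|+b\big]\le e^{-b^2/2}.$$

**Lemma 2.1.** *Fix $t\in(0,\infty]$. For schedules with $s_0\le t$ let $\xi_\sigma=v_\sigma\sum_{j:s_j\le t}\kappa_j(M^j_{s_j}-M^j_t)$. For finite $S\le t$ let*
$$\Gamma(S)=\sup\big\{|\xi_\sigma-\xi_{\sigma'}|/\sqrt{v_\sigma}\ :\ \sigma'\succeq\sigma,\ S/e\le s_0\le S\big\}.$$
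*Then $\Pr[\Gamma(S)>C+b]\le e^{-b^2/2}$ for $b\ge0$. Moreover, $|\xi_\sigma|\le\Gamma(S)\sqrt{v_\sigma}$ when $S/e\le s_0\le S$.*

The proof is in Appendix A. For $t=\infty$ we have $\xi_\sigma=\mu_\sigma-x$. By Borell–TIS, the same tail bound holds for the suprema of $|B^j_s|/\sqrt s$ and $|U^j_s|$ over $[S/e,S]$. A union bound over $O(L)$ such intervals gives
$$\Big\|\sup\frac{(\mu_\sigma-x)^2}{v_\sigma}\Big\|_2+\Big\|\sup\frac{(B^j_s)^2}{s}\Big\|_2+\big\|\sup(U^j_s)^2\big\|_2=O(\log L), \tag{3}$$
where $s_0$ and $s$ range over $[1,T]$.

## 3 The Experts' Game

Call a signal $w$ *quiet* at $h$ if the mover's strategy passes with certainty whenever his current signal is $w$.

**Definition 1.** A strategy profile together with market quotes is an *$\epsilon$-equilibrium* if the following hold.

- **(E1)** Beliefs follow (1) wherever it is defined. Elsewhere the quote is an arbitrary density.
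- **(E2)** No expert can raise his expected reward by more than $\epsilon$ by changing his strategy, while the quotes, as functions of the position, stay fixed.
- **(E3)** Wherever (1) is defined, $w$ is quiet at $h$ if $V(h,w)>(1+\epsilon)R(h,w)+\epsilon$.

Every perfect Bayesian equilibrium with beliefs (1) is a 0-equilibrium. An expert who deviates may meet positions where $G^i_h\equiv0$ and the quote is arbitrary. His own belief is almost surely defined, as long as his rivals follow their strategies.

Let $\tau_i$ be the period in which expert $i$ predicts, with $\tau_i=1$ if he never does.

**Theorem 3.1.** *Fix $n$ and $q_1,\dots,q_n\in(0,1)$ in the model of Section 2. Let $T\to\infty$ and $\epsilon_T\to0$, and take any $\epsilon_T$-equilibrium for each $T$. Then:*

1. *Expert $i$'s expected reward is $\frac{q_i}2\Psi(T)+D(q_i)+o(1)$.*
2. *The ratio $\tau_i/\tau_i^*$ tends to 1 in probability.*
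3. *The vector $(\log\tau_i/\log T)_{i\le n}$ converges in law to $n$ independent uniform variables on $[0,1]$. In particular, each order of speaking has probability $1/n!+o(1)$.*

**Proposition 3.2.** *For every $T$ and every $\epsilon>0$, an $\epsilon$-equilibrium exists.*

We prove the theorem in Sections 4–7 and the proposition in Appendix C.

## 4 What an Expert Can Guarantee

In this section the quotes are arbitrary functions of the position. We first show that no quote can be close to many of the beliefs that the expert might hold.

**Lemma 4.1.** *For every position at which $p_{h,w}$ is defined and every density $m$, the set of $w$ with $D_{KL}(p_{h,w}\|m)\le b$ has Lebesgue measure at most $Ce^b\sqrt t$.*

*Proof.* The densities $p_w=p_{h,w}$ form an exponential family with natural parameter $\kappa_i^2w/t$. The second derivative of its log-normalizer is the variance of $p_w$, which is at least $ct$. This strong convexity gives
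$$\int\sqrt{p_wp_{w'}}\le e^{-c(w-w')^2/t}.$$
By Jensen's inequality, $D_{KL}(p_w\|m)\le b$ implies $\int\sqrt{p_wm}\ge e^{-b/2}$. If $E$ is a set of such signals with finite measure, Cauchy–Schwarz gives
$$|E|^2e^{-b}\le\Big\|\int_E\sqrt{p_w}\,dw\Big\|_2^2\le\int_E\int_Ee^{-c(w-w')^2/t}\,dw\,dw'\le C\sqrt t\,|E| .\qquad\square$$

**Lemma 4.2.** *Let $b\ge1$. For any quotes and any strategies of his rivals, an expert who passes from period $t$ onward meets a later turn with $R>b$ with probability at least*
$$1-\exp\big(-e^{-Ce^{2b}}\lfloor\log_4t\rfloor\big).$$
*In particular, $V(h,w)\to\infty$ as $t\to\infty$, uniformly in everything else.*

*Proof.* Condition on the outcome, the prices, and the rivals' signals and coin tosses. This fixes all positions that he meets while passing, and does not affect the future increments of $M^i$.

Let $t_k=\lfloor t4^{-k}\rfloor$ for $1\le k\le\log_4t$. By Lemma 4.1, $R\le b$ in period $t_k$ only if $B^i_{t_k}/\sqrt{t_k}$ lies in a fixed set of measure at most $Ce^b$. Given its predecessors, this variable is normal with variance in $[3/4,1]$. Whatever its mean, it misses the set with probability at least $e^{-Ce^{2b}}$. Multiplying over $k$ gives the bound. The last claim follows because $R\ge0$. $\square$

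**Proposition 4.3.** *Let $n=1$, and let the market commit to any rule that maps public histories to densities. The infimum over such rules of the expert's optimal expected reward is $\frac12\log\log\log T+O(1)$.*

*Proof.* Apply Lemma 4.2 with $t=T$ and $b=\frac12\log\log L-C'$, for a large constant $C'$. The failure probability is at most $e^{-c\sqrt L}$, which gives the lower bound.

For the upper bound, quote $N(X_t,t\log L)$. A prediction at $t$ then pays at most $C+\frac12\log\log L+(B^0_t)^2/(2t\log L)$. By (3), the supremum of the last term has bounded expectation. $\square$

## 5 What Silence Reveals

**Definition 2.** An outcome $z$ is *$a$-safe* at $h$ if, at each earlier position on $h$, with period $s$ and mover $j$, all signals within $a\sqrt s/\kappa_j$ of $z$ were quiet. *Safe* means 5-safe.

Over a long history, silence may be extremely unlikely even under a safe outcome. The next lemma shows that no other outcome explains the silence much better. Its bounds depend neither on the length of the history nor on what experts do with other signals.

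**Lemma 5.1.** *Let $z$ be $a$-safe at $h$, with $a\ge5$, and let $j$ be silent. Then $G^j_h>0$. Given $x=z$ and $j$'s silence, $\mathbb E\cosh(B^j_t/\sqrt t)\le4$. For every $z'$, with $d=|z'-z|/\sqrt t$,*
$$-C(1+d^2)\le\log\frac{G^j_h(z')}{G^j_h(z)}\le Ce^{-a/2}\log(2+d). \tag{4}$$

*Proof.* Drop the index $j$, and generate his signals from $z$. For real $s\ge t$, let $Q_s$ be the event that he passes at all his turns before $h$ whose periods are at least $s$. Put
$$g_s=\Pr[Q_s],\qquad f_s=\mathbb E[\cosh(B_s/\sqrt s);Q_s],\qquad\delta=36e^{-a}\le1/4 .$$
We claim that $f_{4s}\le4g_{4s}$ implies both $g_s\ge(1-\delta)g_{4s}$ and $f_s\le4g_s$.

Write $S=4s$. As $r$ decreases, $e^{-S/2r}\cosh(\sqrt S\,M_r)$ is a martingale. On $Q_S\setminus Q_s$ there is an $r\in[s,S)$ with $|B_r|>a\sqrt r$, and there the martingale is at least $e^{-2}\cosh a$. Doob's inequality gives
$$g_S-g_s\le e^{3/2}f_S/\cosh a\le\delta g_S .$$
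Next, $B_s/\sqrt s$ equals $B_S/(2\sqrt S)$ plus an independent $N(0,3/4)$ variable, and $\cosh(r/2)\le(3+\cosh r)/4$. Hence
$$f_s\le e^{3/8}(3g_S+f_S)/4\le3g_S\le4g_s .$$
This proves the claim. For $s>T$ we have $g_s=1$ and $f_s=e^{1/2}$. The claim therefore applies along the whole grid $4^kt$, which proves the first two assertions.

Let $\lambda=\kappa_j(z'-z)$. The likelihood ratio of $z'$ to $z$, for signals at times at least $s$, is $\exp(\lambda M_s-\lambda^2/2s)$. Thus
$$G_h(z')\le\mathbb E\big[e^{\lambda M_s-\lambda^2/2s};Q_s\big]\qquad(s\ge t),$$
with equality at $s=t$. Jensen's inequality at $s=t$, with the moment bound, gives the lower bound in (4).

For the upper bound, take $s=4^kt$ with $k\ge0$ least such that $|\lambda|/\sqrt s\le e^{-a}$. Then $k\le C(a+\log(2+d))$. Since $e^{\theta r}\le1+2|\theta|\cosh r$ for $|\theta|\le1$,
$$G_h(z')\le(1+8e^{-a})g_s\le(1+8e^{-a})(1-\delta)^{-k}G_h(z).$$
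Taking logarithms finishes the proof. $\square$

**Lemma 5.2.** *At a position $h$ with signal $w$:*

*(a) If some safe $z$ has $|z-\mu|+|z-w|\le b\sqrt t$, then $R(h,w)\le C(b)$.*

*(b) If $\mu$ and $y$ are safe, then $|R(h,w)-\tilde qu^2/2|\le C(1+u)$, and $\int(z-y)^2p_{h,w}(z)\,dz\le Ct$.*

*(c) If $a\ge5$, $u\le a^2$, and all points within $a\sqrt t$ of $\mu$ or $y$ are $a$-safe, then $R(h,w)=\tilde qu^2/2+D(\tilde q)+O(e^{-a/4})$.*

*Proof.* Write $p=p_{h,w}$, $\bar m=\varphi_{\mu,v}$ and $\bar p=\varphi_{y,(1-\tilde q)v}$. By (1),
$$R=\int p\log\frac{\bar p}{\bar m}-\int p\log G^i+\log\int G^iG^{-i}\bar m-\log\int G^{-i}\bar p, \tag{5}$$
where
$$\log\frac{\bar p}{\bar m}(z)=\frac{\tilde qu^2}2+\frac{(y-\mu)(z-y)}v-\frac{\tilde q(z-y)^2}{2(1-\tilde q)v}-\frac12\log(1-\tilde q). \tag{6}$$
Formula (5) is unchanged when any $G^j$ is multiplied by a positive constant.

For (a), normalize each $G^j$ to 1 at the safe point. By (4), it then lies between $e^{-C(1+d^2)}$ and $(2+d)^C$. Both Gaussians are centered within $b\sqrt t$ of that point, so each term of (5) is bounded in terms of $b$.

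For (b), normalize at $y$, and let $d=|z-y|/\sqrt t$. Then $p\le C(2+d)^C\bar p$, so $d$ has bounded moments under $p$. By (6), the first term of (5) is $\tilde qu^2/2+O(1+u)$. The second and fourth terms are $O(1)$. Applying (4) at $\mu$ shows that the third is $\log(G^iG^{-i})(\mu)+O(1)$. This is $O(\log(2+u))$, by the upper bound in (4) applied at both $\mu$ and $y$.

For (c), the upper bound in (4) applies in both directions between any two points of the two neighborhoods. With the normalization at $y$, it gives $|\log G^j|\le Ce^{-a/3}$ on both. Outside the neighborhood of its center, each Gaussian contributes $O(e^{-a})$ to the integrals, by (4). So the last three terms of (5) are $O(e^{-a/3})$, and so is $\int|p-\bar p|(1+d^2)$. By (6), replacing $p$ by $\bar p$ in the first term costs $O((1+u)e^{-a/3})$. Finally, $D_{KL}(\bar p\|\bar m)=\tilde qu^2/2+D(\tilde q)$. $\square$

For exceptional events we need a cruder bound that does not require safety.

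**Lemma 5.3.** *Suppose that all experts follow a profile and that beliefs follow (1). There are variables $\zeta_j\ge0$ with $\Pr[\zeta_j>b]\le e^{-b}$ such that, at every turn reached,*
$$\log\frac{p_{h,w}(x)}{m_h(x)}\le C+\frac{(x-\mu_h)^2}{2v_h}+\sum_j\zeta_j .$$

*Proof.* We have $p_{h,w}\le C/\sqrt t$ and $m_h\ge\varphi_{\mu,v}G^i_hG^{-i}_h$. Let $\zeta_j$ be the largest value of $-\log G^j_h(x)$ over positions reached while $j$ is silent.

Condition on the outcome, the prices, and the other experts' signals and coins. This fixes the sequence of positions that arise while $j$ passes, and $G^j_h(x)$ is the conditional probability that he is still silent at $h$. So he is silent at the first position with $G_h^j(x)<e^{-b}$ with probability less than $e^{-b}$. $\square$

## 6 Every Equilibrium Is Patient

Fix $\eta\in(0,1/10)$ small enough that, with $\alpha=(1+5\eta)\sqrt q$,
$$\eta\le\frac{1-q}2,\qquad(1+2\eta)\alpha<1,\qquad2(1-3\eta)^2>1+\sqrt q. \tag{7}$$
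Put $\ell(u)=\exp((1+2\eta)^2u^2/2)$, and write $[\mu\pm r]$ for $[\mu-r,\mu+r]$.

Here is the idea. An expert with discrepancy $u$ can expect a larger one within logarithmic time $\ell(u)$. During that wait the market errs by at most about $u$ standard deviations. To keep all outcomes in that range safe, it suffices that experts with discrepancy up to about $\sqrt q\,u$ stay quiet. Since $q<1$, this allows an induction on $u$.

**Proposition 6.1.** *There are constants $u_0,K$ such that the following hold at every position $h$ of every $\epsilon$-equilibrium with $\epsilon\le\eta/2$.*

*(A) Let $w$ have discrepancy $u$, and let $\log t\ge K\ell(u)$. If all points within $\eta u\sqrt v$ of the segment from $\mu$ to $y$ are safe, then $w$ is quiet.*

*(B) Let $\beta\ge u_0$ and $\log t\ge K\ell(\alpha\beta)$. Let $I$ be an interval of safe points with*
$$[\mu\pm\eta\alpha\beta\sqrt v]\subset I\subset[\mu\pm(1+4\eta)\beta\sqrt v].$$
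*Then all signals within $5\sqrt t/\kappa_i$ of $I$ are quiet. In particular, the points of $I$ are safe at the next position.*

*Proof.* We take $u_0$ large enough for Steps 1 and 2, whose estimates are uniform in $K\ge2$. We then take $K$ large enough for Step 0. The three steps prove the proposition for $u,\beta<u_0\alpha^{-k}$, by induction on $k$.

**Step 0: small discrepancies.** Suppose that $u<u_0$, and that either $y$ or some point within $5\sqrt t/\kappa_i$ of $w$ is safe. Lemma 5.2(a) bounds $R$ in terms of $u_0$. By Lemma 4.2 and (E3), $w$ is quiet once $\log t\ge K$. In particular, (A) holds for $u<u_0$.

**Step 1: (A) for all $u\le\alpha\beta$ implies (B) for $\beta$.** Let $z\in I$ and $|w-z|\le5\sqrt t/\kappa_i$. Then
$$u\le\sqrt q(1+4\eta)\beta+C\le\alpha\beta .$$
If $u<u_0$, Step 0 applies. Otherwise assume by symmetry that $w>\mu$. We have $w-y=(1-\tilde q)(w-\mu)\ge2\eta u\sqrt v$, so $y+\eta u\sqrt v\le z$. Also $\mu-\eta u\sqrt v\in I$. The enlarged segment in (A) therefore lies in $I$, and $w$ is quiet.

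**Step 2: (B) for $\beta=u$ implies (A) for $u\ge u_0$.** Let $(h,w)$ satisfy the hypotheses of (A). Suppose that expert $i$ passes throughout the window of periods $te^{-\ell(u)}\le s\le t$. In this window $\log s\ge(K-1)\ell(u)\ge K\ell(\alpha u)$, so (B) is available.

*A likely event.* Let $t_0=t$ and $t_k=\lfloor e^{-u}t_{k-1}\rfloor$ for $1\le k\le\ell(u)/2u$. These periods lie in the window. Put
$$\Delta^j_k=\sqrt{t_k}\,(M^j_{t_k}-M^j_{t_{k-1}}),\qquad Z_k=\sqrt{1-q_i}\,\Delta^i_k-\sqrt{q_i}\,\Delta^0_k .$$
The $Z_k$ are independent centered normals with variances in $[1-e^{-u},1]$. Under $i$'s belief at $(h,w)$, the following hold with probability tending to one as $u\to\infty$, uniformly in everything else:

1. $|x-y|\le\sqrt{ut}$, and $|B^j_t|\le\sqrt{ut}$ for each silent $j\ne i$.
2. $\Gamma(te^{1-k})\le\sqrt{2\log k}+\sqrt u$ for $1\le k\le\ell(u)+1$, with $\Gamma$ as in Lemma 2.1.
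3. At least $2n$ of the $|Z_k|$ exceed $(1+\eta)u$.

The first bound in item 1 follows from Lemma 5.2(b). It makes $x$ safe, and the second bound then follows from Lemma 5.1. Item 2 fails with probability at most $\sum_kk^{-1}e^{-(\sqrt u-C)^2/2}=O(u^2e^{-cu})$. In item 3, each trial succeeds with probability at least $e^{-(1+\eta)^2u^2/2-Cu}$, so the expected number of successes tends to infinity. Assume items 1–3 from now on.

*Where the market can go.* For $\sigma\succeq\sigma_h$, equation (2) gives
$$\frac{\mu_\sigma-x}{v_\sigma}=\frac{\mu-x}{v}+\sum_{j\text{ new}}\kappa_jM^j_t+\frac{\xi_\sigma}{v_\sigma},$$
where the sum is over experts who have predicted in $\sigma$ but not in $\sigma_h$. If $i$ is among them, his term and the first term add up to $(y-x)/((1-\tilde q)v)$. In either case item 1 yields
$$\mu_\sigma=x+\lambda_\sigma(\mu-y)+\xi_\sigma+O\big(v_\sigma\sqrt{u/t}\big),\qquad0\le\lambda_\sigma\le v_\sigma/v. \tag{8}$$

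This has two consequences. First, $\xi_{\sigma_h}=0$, so $|\xi_\sigma|\le\Gamma(t)\sqrt v\le\sqrt{uv}$. Every $\mu_\sigma$ is therefore within $C\sqrt{uv}$ of the segment from $\mu$ to $y$.

Second, if $\sigma'\succeq\sigma\succeq\sigma_h$ and $s_0\in[te^{-k},te^{1-k}]$ with $k\le\ell(u)+1$, then
$$\frac{|\mu_\sigma-\mu_{\sigma'}|}{\sqrt{v_\sigma}}\le u\sqrt{v_\sigma/v}+\sqrt{2\log k}+C\sqrt u\le(1+3\eta)u. \tag{9}$$
Indeed, for $k\le u$ the first term is at most $u$ and the rest is $O(\sqrt u)$. For $k>u$ the first term is $O(ue^{-u/2})$ and the second is at most $(1+2\eta)u+1$. Letting $s'_0\to0$ gives the same bound with $x$ in place of $\mu_{\sigma'}$.

*Safety persists.* For each position $g$ in the window, let $I_g$ be the closed convex hull of $\{\mu_\sigma:\sigma\succeq\sigma_g\}$, enlarged on each side by $\eta\alpha u\sqrt{v_g}$. These intervals shrink as play proceeds. They depend on future signals, which is harmless because (B) is a deterministic statement about each position.

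The points of $I_h$ are safe, by the first consequence of (8) and because $C\sqrt u+\eta\alpha u\le\eta u$. By (9), each $I_g$ satisfies the inclusions in (B). Applying (B) position by position shows that $I_g$ is safe at $g$ throughout the window. In particular $\mu_g$ and $y_g$ are safe at each turn of expert $i$, since $y_g$ is the mean of the schedule in which he predicts at $g$.

*A better opportunity arrives.* Rivals predict at most $n-1$ times. By item 3, some $k$ has $|Z_k|>(1+\eta)u$ and no prediction in the periods $[t_k,t_{k-1}]$. Let $g',g$ be $i$'s turns in periods $t_{k-1},t_k$. Then $v_g=t_k(1+O(e^{-u}))$, and by (2)
$$\frac{\mu_g-x}{v_g}=\frac{\mu_{g'}-x}{v_{g'}}+\frac{\Delta_k^0}{\sqrt{t_k}} .$$
The analogous identity links $y_g$ to $y_{g'}$. Bounding the distances to $x$ by (9), we get
$$\frac{\mu_g-x}{\sqrt{t_k}}=\Delta^0_k+O(ue^{-u/2}),\qquad\frac{y_g-x}{\sqrt{t_k}}=(1-q_i)(\Delta^0_k+\kappa_i\Delta^i_k)+O(ue^{-u/2}).$$
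Subtracting gives $(y_g-\mu_g)/\sqrt{t_k}=\sqrt{q_i}\,Z_k+O(ue^{-u/2})$. The discrepancy at $g$ is $O(u)$ by (9). So by Lemma 5.2(b), the reward at $g$ is at least
$$(1+\eta)^2q_iu^2/2-Cu\ge(1+2\eta)q_iu^2/2 .$$

Expert $i$ can wait for the first turn that offers this much. Hence $V(h,w)\ge(1+\eta)q_iu^2/2$. On the other hand, Lemma 5.2(b) gives $R(h,w)\le q_iu^2/2+Cu$. By (E3), $w$ is quiet. $\square$

We now apply the proposition from the start of the game. Put
$$\beta_t=\sqrt{2\log\log t},\qquad t_*=\exp\big(L^{\min_iq_i/12}\big).$$

**Proposition 6.2.** *There is an event $\Omega$ of probability $1-O(L^{-c})$ with the following property. Take an $\epsilon$-equilibrium with $\epsilon\le\eta/2$, in which expert $i$ may deviate while his rivals follow their strategies. On $\Omega$, at each turn of expert $i$ with $t\ge t_*$:*

*(a) His signal is quiet if $u\le(1-3\eta)\beta_t$.*

*(b) If $\max(u,|U^i_t|)\ge(1-3\eta)\beta_t$, then $R=q_i(U^i_t)^2/2+D(q_i)+o(1)$, with a uniform error term.*

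*Proof.* For a schedule in which $j$ is silent, let
$$u^j_\sigma=\frac{W^j_{s_0}-\mu_\sigma}{\sqrt{v_\sigma+s_0/\kappa_j^2}} .$$
This variable is standard normal, and equals $U^j_{s_0}$ when nobody has predicted. Let $\Omega$ be the event that:

1. $|\mu_\sigma-\mu_{\sigma'}|\le(1+\eta)\beta_{s_0}\sqrt{v_\sigma}$ whenever $\sigma'\succeq\sigma$ and $s_0\ge t_*$.
2. $|B^j_s|\le2\beta_s\sqrt s$ for all $j$ and all $s\ge t_*$.
3. There are no experts $i\ne j$ and schedules $\sigma,\sigma'$ with $s_i=s_j=s_i'=\infty$ and $t_*\le s_0'\le s_0\le Ls_0'$ for which both $|u^j_\sigma|$ and $|u^i_{\sigma'}|$ are at least $(1-3\eta)\beta_{s_0'}$.

By Section 2.3, items 1 and 2 fail in the logarithmic time interval $[k,k+1]$ with probability $O(k^{-1-c})$.

For item 3, the process $B^i$ supplies at least $1-q$ of the variance of $u^i_{\sigma'}$ and is independent of $u^j_\sigma$. So $u^j_\sigma\pm u^i_{\sigma'}$ have variance at most $2+2\sqrt q$. Restrict $\log s_0'$ to $[k,k+1]$, and $\log s_0$ to one of $O(\log L)$ unit intervals. The expected suprema are then bounded, by Section 2.3. Borell–TIS and the last condition in (7) bound the failure probability by $O(k^{-1-c})$. Summing over all the intervals gives $\Pr[\Omega]=1-O(L^{-c})$.

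Work on $\Omega$. For a position $g$ with period $s\ge t_*$, let $I_g$ be the closed convex hull of $\{\mu_\sigma:\sigma\succeq\sigma_g\}$, enlarged by $\eta\beta_s\sqrt{v_g}$. These intervals shrink as play proceeds, and all points are safe at the first position. For large $T$, (7) gives $K\ell(\alpha\beta_s)\le\log s$. Item 1 and Proposition 6.1(B), with $\beta=\beta_s$, show inductively that every point of $I_g$ is both safe and quiet at $g$.

Since $K\ell((1-3\eta)\beta_t)\le\log t$ for large $T$, Proposition 6.1(A) now gives (a). It does so for the rivals as well.

Let $a=c\beta_t$ with $c$ small, and let $z$ be within $a\sqrt t$ of $\mu$ or $y$. At any earlier position $g$, with period $s$ and mover $j$, the interval $[z\pm a\sqrt s/\kappa_j]$ lies in $I_g$. So $z$ is $a$-safe. Item 1 gives $u=O(\beta_t)$, and Lemma 5.2(c) yields
$$R=\tilde qu^2/2+D(\tilde q)+o(1).$$

By (a), any rival who has predicted had discrepancy above $(1-3\eta)\beta_t$. Under the hypothesis of (b), item 3 shows that he predicted in a period greater than $Lt$. By (2) and item 2,
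$$v=t(1+O(1/L)),\qquad|\mu-X_t|=O\big(\sqrt{t\log L/L}\big).$$
Hence $\tilde q=q_i+O(1/L)$ and $u=|U^i_t|+O(\sqrt{\log L/L})$, which proves (b). $\square$

## 7 Rewards and Prediction Times

It remains to show that a nearly optimal reward determines the prediction time. Consider the filtration generated by all the $B^j_s$, $s\ge t$, and all coin tosses. Every $\tau_i$ is a stopping time for it. Since
$$U^i_t=\sqrt t\,\big(\sqrt{1-q_i}\,M^i_t-\sqrt{q_i}\,M^0_t\big),$$
in the clock $\log(T/t)$ each $U^i$ is a stationary Ornstein–Uhlenbeck process for this filtration, with generator $\frac12f''(r)-\frac12rf'(r)$. The driving Brownian motions have correlations $\sqrt{q_iq_j}$. Thus the rivals' information is of no help in forecasting $U^i$.

Define the even function
$$F(r)=2\int_0^re^{a^2/2}\int_0^ae^{-b^2/2}\,db\,da .$$
The generator maps $F$ to the constant 1. As $r\to\infty$ we have $F(r)\sim\sqrt{2\pi}\,e^{r^2/2}/r$, so
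$$\frac{r^2}2=\log F(r)+\frac12\log\frac{\log F(r)}{\pi}+o(1). \tag{10}$$

Let $\rho_t=\log t+\sqrt L$. For $0<\gamma\le1$, let $H^i_\gamma$ be the largest real $t\in[1,T]$ with $F(U^i_t)\ge\gamma\rho_t$, or 1 if there is none. Write $H^i=H^i_1$, and put
$$\Lambda_T=\log L+\frac12\log\frac{\log L}\pi-1,\qquad J_i(\tau)=\mathbb E\max\Big(\frac{(U^i_\tau)^2}2,\frac{\log L}3\Big).$$

**Lemma 7.1.** *As $T\to\infty$:*

*(a) The variables $\log H^i_\gamma/L$, $i\le n$, converge jointly in law to independent variables on $[0,1]$ with distribution function $a^{1/\gamma}$. Also, $\Pr[H^i<t]\le\rho_t/L+C\rho_t^{-3/4}$ for $1<t\le T$.*

*(b) We have $\mathbb E(U^i_{H^i})^2/2\ge\Lambda_T-o(1)$, and $J_i(\tau)\le\Lambda_T+o(1)$ uniformly over stopping times $\tau\in[1,T]$.*

*(c) If stopping times $\tau$ satisfy $J_i(\tau)\ge\Lambda_T-o(1)$, then $\tau/H^i\to1$ in probability.*

The proof is in Appendix B. It rests on the fact that $\log\rho+F(U^i)/\rho$ is nearly a martingale, which gives a formula for the loss from stopping anywhere other than at $F(U^i)=\rho$.

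*Proof of Theorem 3.1.* Expert $i$ can deviate to predicting in period $\lfloor H^i\rfloor$. To do so he privately simulates the Brownian bridges of $W^i-X$ between integer times, which are independent of all observed signals and of the outcome.

Outside an event of probability $O(L^{-c})$, three things hold: the event $\Omega$, the inequality $H^i\ge t_*+1$, and the bound $|U^i_s-U^i_{\lfloor s\rfloor}|\le s^{-1/4}$ for all $s\ge t_*$. The last follows from a union bound with Gaussian tails. By (10), Proposition 6.2(b) then applies in period $\lfloor H^i\rfloor$. Using (3), Lemma 7.1(b) and $R\ge0$, the deviation earns at least $q_i\Lambda_T+D(q_i)-o(1)$. By (E2), so does his equilibrium strategy.

The same rule is available in the single-expert problem, so
$$\Lambda_T-o(1)\le\Psi(T)/2\le J_i(\tau_i^*)\le\Lambda_T+o(1). \tag{11}$$

For the upper bound, let $R_i$ be the value of $R$ at his equilibrium prediction, or 0 if he makes none. It is the conditional expectation of his payment given his information. We consider three cases.

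- On $\Omega\cap\{\tau_i\ge t_*\}$, Proposition 6.2 gives $R_i=q_i(U^i_{\tau_i})^2/2+D(q_i)+o(1)$.
- Lemma 5.3 and (3) give $\|R_i\|_2=O(\log L)$. So the complement of $\Omega$ contributes $o(1)$.
- By Lemma 2.1, the supremum of $|x-\mu_\sigma|/\sqrt{v_\sigma}$ over $1\le s_0\le t_*$ exceeds $C+b$ with probability at most $2L^{q_i/12}e^{-b^2/2}$. Lemma 5.3 and conditional Jensen then give $\mathbb E[(R_i-\frac{q_i}3\log L)^+;\tau_i<t_*]=o(1)$.

Combining the lower bound, these cases and Lemma 7.1(b),
$$q_i\Lambda_T+D(q_i)-o(1)\le\mathbb ER_i\le q_iJ_i(\tau_i)+D(q_i)+o(1)\le q_i\Lambda_T+D(q_i)+o(1).$$
With (11), this proves part 1. It also shows that Lemma 7.1(c) applies to $\tau_i$, as it does to $\tau_i^*$. Both $\tau_i/H^i$ and $\tau_i^*/H^i$ tend to 1 in probability, which proves part 2. Part 3 now follows from Lemma 7.1(a). $\square$

## 8 Discussion

### 8.1 Conclusions

For a fixed number of experts with conditionally independent Gaussian signals, the single-expert policy describes every equilibrium over a long horizon. Competition fades because the gap between an expert and the market keeps being renewed, so a rival's prediction spoils only a short stretch of logarithmic time. Inference fades because the experts speak on signals that are rare even to someone who knows the outcome.

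ABM observed that, at the same numerical disagreement with the market, a better expert may wait while a worse one speaks. The better expert also has proportionally larger disagreements. Theorem 3.1 shows that, in the limit, strategic interaction does not upset this balance, and the order of speaking carries no information about quality.

### 8.2 Future Work

Our results are asymptotic, and we make no claim about moderate horizons. The existence of an exact equilibrium remains open.

Conditional independence gives the product form (1). With general correlations, an expert's own past signals affect how he reads a rival's silence, and Lemma 5.1 would need a replacement. It would also be interesting to let $n$ grow with $T$. The limit law suggests that about $\log T$ experts are needed before one of them speaks in the first half of the game.

## A Proof of Lemma 2.1

Write $v=v_\sigma$ and $v'=v_{\sigma'}$. Then $\xi_\sigma=vZ$ and $\xi_{\sigma'}=v'(Z+Z')$, where $Z,Z'$ are independent centered normals with variances at most $1/v$ and $1/v'-1/v$. Hence
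$$\operatorname{Var}(\xi_\sigma-\xi_{\sigma'})\le\frac{(v-v')^2}v+v'^2\Big(\frac1{v'}-\frac1v\Big)=v-v'\le v .$$

For $k\ge1$ and any schedule with $s_0\in[Se^{-k},Se^{1-k}]$,
$$|\xi_\sigma|\le Se^{1-k}\sum_j\kappa_j\sup_{Se^{-k}\le s\le t}|M^j_s-M^j_t| .$$
By Doob's inequality, the right side has expectation at most $C\sqrt S\,e^{-k/2}$. Summing over $k$ gives $\mathbb E\Gamma(S)\le C$, and Borell–TIS gives the tail bound. The same sum shows that $\xi_{\sigma'}\to0$ almost surely as $s_0'\to0$, which gives the last assertion. $\square$

## B Proof of Lemma 7.1

Drifts are taken in the clock $\log(T/t)$, in which $\rho$ decreases at unit speed. We write $F$ for $F(U^i)$ when the index is clear. Since $\mathbb EF^{3/4}<\infty$, at each fixed time
$$\mathbb E\min(F,b)\le Cb^{1/4}. \tag{12}$$

**(a)** Let
$$P^i=\Big(1-\frac{F(U^i)}{\gamma\rho}\Big)^+\Big(\frac{\rho_T}{\rho}\Big)^{1/\gamma},$$
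stopped at $H^i_\gamma$. By Itô's formula, its drift before stopping is
$$-\Big(\frac{\rho_T}\rho\Big)^{1/\gamma}\frac{(1+\gamma)F}{\gamma^2\rho^2}\le0 .$$
For $\gamma=1$ this gives $\mathbb E[1-F(U^i_t)/\rho_t;\,H^i<t]\le\rho_t/L$. With (12), the tail bound follows.

Fix $a_1,\dots,a_n\in(0,1)$, and stop $P^i$ at $t=T^{a_i}$ as well. Each $P^i$ is now bounded by a constant independent of $T$. We apply Itô's formula to $\prod_iP^i$. By (12), the drift terms contribute $O(L\cdot L^{1/4}/L^2)=o(1)$ to its expectation.

The cross-variation terms have rate $O(|F'(U^i)F'(U^j)|/L^2)$, and occur only while both values of $F$ are at most $2L$. In that range $|F'(r)|\le Ce^{r^2/2}\le L^{1+o(1)}$. Choose $\frac12<\lambda<\frac1{1+q}$. Then $\exp(\lambda((U^i)^2+(U^j)^2)/2)$ is integrable, so these terms contribute $L\cdot L^{2(1-\lambda)+o(1)}/L^2=o(1)$.

The final value of the product therefore has expectation $1+o(1)$. This value is zero unless $H^i_\gamma<T^{a_i}$ for all $i$. In that case it is $\prod_ia_i^{-1/\gamma}$, up to a bounded error that tends to zero in probability. So the probability of this event tends to $\prod_ia_i^{1/\gamma}$.

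**(b)** Drop the index $i$, and put $\bar L=L\log^3L$. The process $F+\log t$ is a nonnegative local martingale. By the maximal inequality and (12), $F$ reaches $\bar L$ with probability $O(\log^{-3}L)$. By (3), this event contributes $o(1)$ to $J(\tau)$.

Let $\tau'$ be $\tau$ or the first time at which $F\ge\bar L$, whichever comes first. Let $f$ be $F(U_{\tau'})$ clipped to the interval $[L^{1/3},\bar L]$. By (10),
$$J(\tau)\le\mathbb E\log f+\tfrac12\log(\log L/\pi)+o(1). \tag{13}$$

Up to $\tau'$, the bounded process $\log\rho+\min(F,\bar L)/\rho$ has drift $F/\rho^2$. By (12), its expected total drift is $O(\bar L^{1/4}/\sqrt L)=o(1)$, and its initial expectation is $\log L+o(1)$. Clipping from below changes $f/\rho$ by at most $L^{-1/6}$. Hence
$$\mathbb E[\log\rho_{\tau'}+f/\rho_{\tau'}]=\log L+o(1). \tag{14}$$
With $\psi(r)=r-1-\log r\ge0$, this reads
$$\mathbb E\log f=\log L-1-\mathbb E\psi(f/\rho_{\tau'})+o(1). \tag{15}$$
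Together, (13) and (15) give $J(\tau)\le\Lambda_T+o(1)$.

Now take $\tau=H$. By (a) and (12), $f=F(U_H)=\rho_H$ outside an event of probability $O(L^{-3/8})$. Since $\psi(f/\rho)=O(\log^3L)$ always, (15) gives $\mathbb E\log f=\log L-1+o(1)$. By (a), $\rho_H\ge L/\log^3L$ outside an event of probability $O(\log^{-3}L)$. So (10) gives $\mathbb EU_H^2/2\ge\Lambda_T-o(1)$.

**(c)** By (13) and (15), $\mathbb E\psi(f/\rho_{\tau'})\to0$. Since $\psi$ vanishes only at 1 and grows linearly, $\mathbb E|f/\rho_{\tau'}-1|\to0$. Thus $F(U_\tau)/\rho_\tau\to1$ in probability, and (14) gives $\mathbb E\log(\rho_{\tau'}/L)\to-1$.

For each $\gamma<1$, it follows that $\tau\le H_\gamma$ with probability tending to one. By (a), any subsequential limit $A$ of $\log\tau/L$ is stochastically at most a uniform variable. By Fatou's lemma $\mathbb E\log A\ge-1$, which is the value for a uniform variable. So $A$ is uniform.

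Fix $\delta,\delta'\in(0,1)$. The mean of $(\log H_\gamma-\log\tau)/L$ tends to $\frac1{1+\gamma}-\frac12$. For $\gamma$ close enough to 1, Markov's inequality therefore gives $0\le\log(H_\gamma/\tau)\le\delta L$ with probability at least $1-\delta-o(1)$.

With probability tending to one, $|U_{H_\gamma}|\le(1+o(1))\sqrt{2\log L}$. After a further logarithmic time $\delta'$, the conditional mean of $U$ has shrunk by the factor $e^{-\delta'/2}$ and its conditional variance is at most 1. At that time, $F/L\to0$ in probability. The maximal inequality then shows that $F$ reaches $\sqrt\delta L$ within the next $\delta L$ units with probability at most $\sqrt\delta+o(1)$.

On the other hand, $F(U_\tau)\ge\sqrt\delta L$ with probability $1-\sqrt\delta-o(1)$, because $A$ is uniform. Therefore
$$\Pr\big[|\log(H_\gamma/\tau)|>\delta'\big]\le\delta+2\sqrt\delta+o(1).$$
By (b), the same bound holds with $H$ in place of $\tau$. Since $\delta$ and $\delta'$ are arbitrary, $\tau/H\to1$ in probability. $\square$

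## C Proof of Proposition 3.2

Fix small $\delta,\Delta>0$. Call two pairs $(h,w)$ *equivalent* if they have the same period, mover and schedule, and all their prices, announcements and current signals agree after rounding down to multiples of $\Delta$. There are countably many classes. Choose a representative of each.

Consider the profiles that assign to each class a prediction probability in $[0,1-\delta]$. They form a compact convex set in the product topology. For these profiles $\delta^T\le G^j_h\le1$, so (1) is always defined, and equivalent pairs have the same functions $G^j$. Below, $C'$ may depend on $T$ and $\delta$, but not on $\Delta$ or the profile.

By (5) and (6), $|R-\tilde qu^2/2|\le C'(1+u)$, and so $u^2\le C'(1+R)$. Differentiating (5) with the $G^j$ fixed shows that the derivatives of $R$ in $\mu$ and $y$ are at most $C'(1+u)$ in absolute value. At equivalent pairs, $R$ therefore differs by at most $C'\Delta(1+u)$.

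To compare $V$ at equivalent pairs, we couple the futures seen by an expert who keeps passing. The two laws of $x$ are within $C'\Delta$ in total variation. Given $x$, the silent rivals' signals have identical laws. The next price and the expert's next signal, if there is a next period, are normal with variances bounded below and with means that differ by at most $\Delta$. So the future observations can be made identical outside an event of probability $C'\Delta$, and all later pairs are then equivalent.

By (2), each future reward has second moment at most $C'(1+u^4)$. By Cauchy–Schwarz, the value of any continuation rule differs between the two pairs by at most $C'\sqrt\Delta\,(1+u^2)$. Choose $\Delta$ so small that $R-V$ at any pair is within $\delta(1+R)$ of its value at the representative.

At a fixed pair, $R$ is continuous in the profile by dominated convergence. The law of the future observations is continuous in total variation by Scheffé's lemma. With the moment bound above, this makes $V$ continuous too. By the Schauder–Tychonoff theorem, some profile assigns to every class the probability
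$$(1-\delta)\min\big(1,(R-V)^+/\delta\big),$$
evaluated at the representative under that same profile.

Under this profile an expert predicts only if $V\le R+\delta(1+R)$. This gives (E3) when $\delta\le\epsilon$. At every turn, his mixture of $R$ and $V$ falls short of $\max(R,V)$ by at most $2\delta(1+R)$. By backward induction, his best gain from deviating is the expected sum of these shortfalls over the turns he reaches. By Lemma 5.3 and (3), this is at most $\delta$ times a constant that depends on $T$ but not on $\delta$. Taking $\delta$ small gives (E2). $\square$
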